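\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{fullpage,algorithm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\bydef}{\stackrel{\bigtriangleup}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left[{#1}\right]}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Thompson's Original Algorithm Has Twice the\\Minimax Regret with Adversarial Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This note determines the worst-case regret of Thompson's original
  algorithm (uniform priors, Bernoulli likelihood, nothing to tune)
  when an adversary chooses the rewards of $n$ experts and all rewards
  are observed. As $n \to \infty$, it is
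  $(1+o(1))(2\sqrt{2L\ln n} + \ln n \ln\ln n)$, uniformly in the loss
  $L$ of the best expert. Over long horizons $T$ it is
  $(1+o(1))\sqrt{2T\ln n}$, which is twice the minimax regret. The
  upper bounds extend, with the same constants, to linear experts whose
  decisions are the bases of an arbitrary matroid. A Beta prior with
  about $\ln n$ pseudo-observations removes the factor $\ln\ln n$.
\end{abstract}

\section{Setup}
We work in the full-information linear model of Kalai and Vempala
\cite{KV}. In round $t$ a learner picks $d_t \in \mathcal{D} \subset
\mathbb{R}^n$, sees a state $s_t \in [0,1]^n$, and earns
$\ip{d_t}{s_t}$. The states form an arbitrary sequence, fixed in
advance. Here $\mathcal{D}$ consists of the indicator vectors of the
bases of a matroid of rank $m \geq 1$ on $\{1,\ldots,n\}$. The basic
case is $\mathcal{D} = \{e_1,\ldots,e_n\}$, prediction with $n$
experts. Subsets of size $m$ and spanning trees of a graph are other
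examples. We put $S_t = s_1 + \cdots + s_t$ and call $1 - s_{t,i}$ the
\emph{loss} of coordinate $i$ in round $t$.

Algorithm \ref{alg:tsb} is Thompson sampling for the model in which the
coordinates are independent coins of unknown bias. With $\alpha = 1$ it
is the rule of Thompson \cite{Thompson}, run with full
information. Step 3 is the usual treatment of fractional rewards
\cite{AG}, and it does nothing to binary ones.

\begin{algorithm}[htbp]
  \caption{TSB($\alpha$)}
  \label{alg:tsb}
  {\bf for} $t = 1, 2, 3, \ldots$
  \begin{enumerate}
  \item Independently for each $i$, sample $\theta_{t,i} \sim
    \Beta\big(\alpha + \sum_{k<t} \tilde{s}_{k,i},\ \alpha +
    \sum_{k<t} (1-\tilde{s}_{k,i})\big)$.
  \item Choose $d_t \in \mathcal{D}$ maximizing $\ip{d}{\theta_t}$.
  \item Observe $s_t$ and record independent bits $\tilde{s}_{t,i} \sim
    \mathrm{Bernoulli}(s_{t,i})$.
  \end{enumerate}
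  {\bf end for}
\end{algorithm}

Gopalan \cite{Gopalan} showed that posterior sampling can have
$O(\sqrt{T})$ regret on every sequence, even though its model is
false. He used a Gaussian likelihood that changes with time and is
tuned to the horizon, so that the sampler becomes
Follow-the-Perturbed-Leader \cite{KV}. Gaussian perturbations are now
known to give the optimal order of regret for experts \cite{ALST} and
for subsets of size $m$ \cite{CH}; see \cite{NTF} for general
covariances. Another line of work samples the remaining rewards from a
specially designed adversary \cite{GPS,TN}.

Less is known about the standard model. Lewi, Kaplan and Mansour
\cite{LKM} prove $O(\sqrt{T})$ regret for predicting one adversarial
bit with one Beta posterior. The small-loss bounds of Bubeck and Sellke
\cite{BS} hold on average over the prior. Dewasurendra \cite{Dew}
studies Dirichlet sampling over $K$ outcomes, at the rate $\sqrt{KT}$;
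for $n$ experts $K$ would be $2^n$. The nearest non-Bayesian result is
that of van Erven, Kot{\l}owski and Warmuth \cite{EKW}, who obtain a
small-loss bound of optimal order for dropout perturbations. We know of
no earlier adversarial bound for TSB with $n$ experts.

TSB also perturbs the leader. However, the variance and the skew of its
noise depend on both $t$ and $S_{t-1}$, so the adversary controls
them. We therefore follow the posteriors directly, using a concavity
property of matroid rank functions due to Dughmi, Roughgarden and Yan
\cite{DRY}. Let $d^*$ maximize $\ip{d}{S_T}$ over $\mathcal{D}$. The
bounds are stated in terms of
\[
  \Lambda \bydef 1 + \ln\frac{n}{m}, \qquad
  L \bydef mT - \ip{d^*}{S_T}, \qquad
  V \bydef \sum_{i=1}^n d^*_i\, S_{T,i}\Big(1 - \frac{S_{T,i}}{T}\Big).
\]
Thus $L$ is the loss of the best decision, and $V \leq \min\{L,\ mT-L,\
mT/4\}$. The \emph{regret} is
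\[ R(T) \bydef \ip{d^*}{S_T} - \sum_{t=1}^T \ip{d_t}{s_t}. \]

\begin{thm}\label{thm:upper}
  For every $\epsilon > 0$ there is a constant $C_\epsilon$ such that,
  for every matroid, every integer $1 \leq \alpha \leq \Lambda$, every
  $T$ and every sequence of states, TSB($\alpha$) satisfies
  \[
    \E[R(T)] \leq (1+\epsilon)\left(2\sqrt{2m\Lambda V} +
      m\Lambda\ln\frac{\Lambda}{\alpha}\right) +
    C_\epsilon\left(\sqrt{mV} + m\Lambda\right).
  \]
\end{thm}

{\bf Note:} With $\alpha = 1$ the algorithm is told nothing about $T$
or $L$, and the terms carrying $C_\epsilon$ are of lower order as $n/m
\to \infty$. With $\alpha = \lfloor\Lambda\rfloor$ the bound is
$O(\sqrt{m\Lambda V} + m\Lambda)$. For experts, bounds of this form are
known for exponential weights with an adaptive learning rate
\cite{CMS}. For subsets of size $m$, the order $\sqrt{m\Lambda L} +
m\Lambda$ is that of Component Hedge \cite{KWK}, which uses a tuned
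rate and entropic projections. TSB needs one run of the greedy
algorithm per round.

\begin{proof}
We prove the bound for binary states and an arbitrary fixed $d^* \in
\mathcal{D}$, optimal or not. The general case follows by averaging
over the bits $\tilde{s}_t$, because $\E\ip{d_t}{\tilde{s}_t} =
\E\ip{d_t}{s_t}$ and $\sqrt{V}$ is concave in $S_T$. Assume $\epsilon
\leq 1/4$. Below, $C$ denotes constants that depend only on $\epsilon$.

It is convenient to use losses. Let $\ell_{t,i} = 1 - s_{t,i}$ and
$X_{t,i} = 1 - \theta_{t,i}$, so that TSB plays the basis $B_t$ of
least weight under $X_t$. We drop the indices $t$ and $i$ when they are
fixed. Then $X \sim \Beta(a,b)$, where $a-\alpha$ and $b-\alpha$ count
the past losses and rewards of the coordinate. The sum $\nu = a + b = t
- 1 + 2\alpha$ is common to all coordinates. Put $\mu = a/\nu$ and $v =
\nu\mu(1-\mu)$, and for $x \in (0,1)$ put
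\[
  u = x(1-x), \qquad w = \nu u, \qquad \Delta = \nu(\mu - x), \qquad
  \bar{x} = \E[X \mid X > x], \qquad \delta = \bar{x} - x.
\]

\step{Step 1: the effect of one Bayesian update.} We claim that for
every nondecreasing Lipschitz function $\psi$ on $[0,1]$,
\begin{equation}\label{eqn:update}
  \E\sum_{i \in B_{t+1}} \psi(X_{t+1,i}) - \E\sum_{i \in B_t}\psi(X_{t,i})
  \geq \E\sum_{i \in B_t} \frac{u\,\psi'(x)}{\nu}
  \left(\frac{\ell}{\bar{x}} - \frac{1-\ell}{1-\bar{x}}\right),
\end{equation}
where the $i$-th summand on the right is evaluated for coordinate $i$
at $x = X_{t,i}$.

Let $r$ be the rank function. For $y \in [0,\infty)^n$, let the random
set $A$ contain each $i$ independently with probability $1 - e^{-y_i}$,
and let $\rho(y) = \E[r(A)]$. The function $\rho$ is concave
\cite{DRY}. We recall the argument. Every set function $F$ satisfies
$\partial_i \E[F(A)] = \E[F(A \cup \{i\}) - F(A)]$, and so
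\[
  \partial_i\partial_j\rho(y) = \E\big[r(A \cup \{i,j\}) - r(A \cup \{i\})
  - r(A \cup \{j\}) + r(A)\big].
\]
The bracket is $-1$ if, after contracting $A$, the elements $i$ and $j$
are not loops and are equal or parallel. Otherwise it is $0$. This
matrix is the negative of a direct sum of all-ones blocks and a zero
block, so it is negative semidefinite.

Let $f_i$ and $G_i$ be the density and the survival function of
$X_{t,i}$, and let $G_i^+$ be the survival function of $X_{t+1,i}$. Set
$y_i(x) = -\ln G_i(x)$. By the greedy algorithm, exactly $r(\{i :
X_{t,i} \leq x\})$ elements of $B_t$ have weight at most $x$. Hence
\[
  \E\sum_{i \in B_t}\psi(X_{t,i}) = m\psi(0) + \int_0^1 \big(m -
  \rho(y(x))\big)\psi'(x)\,dx,
\]
and likewise in round $t+1$. The greedy algorithm keeps $i$ exactly
when the lighter elements do not span it. Therefore
$\partial_i\rho(y(x)) = G_i(x)\pi_i(x)$, where $\pi_i(x) = \prob{i \in
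  B_t \mid X_{t,i} = x}$. By concavity of $\rho$ and the inequality
$\ln z \geq 1 - 1/z$, the left side of (\ref{eqn:update}) is at least
\begin{equation}\label{eqn:tangent}
  \sum_i \int_0^1 \pi_i\, G_i \ln\frac{G_i^+}{G_i}\;\psi'\,dx \ \geq\
  \sum_i \int_0^1 \pi_i\, G_i \Big(1 - \frac{G_i}{G_i^+}\Big)\psi'\,dx.
\end{equation}
A loss multiplies the posterior density by $\nu x/a$, so that $G^+/G =
\nu\bar{x}/a$. After a reward, $G^+/G = \nu(1-\bar{x})/b$. Also $(uf)'
= (a - \nu x)f$, and integrating this over $[x,1]$ gives $uf =
(\nu\bar{x} - a)G$. In both cases, then,
\[
  G\Big(1 - \frac{G}{G^+}\Big) = \frac{uf}{\nu}\left(\frac{\ell}{\bar{x}} -
    \frac{1-\ell}{1-\bar{x}}\right).
\]
Since $\pi_i f_i\,dx = \prob{i \in B_t,\ X_{t,i} \in dx}$, substituting
in (\ref{eqn:tangent}) proves (\ref{eqn:update}).

\step{Step 2: estimates for a Beta law.} Let $h(y) = (1+y)\ln(1+y) -
y$. For $y \geq 0$ we have $\frac{y^2}{2(1+y)} \leq h(y) \leq
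\frac{y^2}{2}$. We will need the following:
\begin{align}
  x \geq \mu: \qquad & \nu\delta \leq 2\sqrt{w}; \label{eqn:above}\\
  x \leq \mu: \qquad & \mu \leq \bar{x} \leq \mu + 2\sqrt{v}/\nu \leq 3\mu,
  \qquad 1 - \bar{x} \geq (1-\mu)/3; \label{eqn:below}\\
  x \leq \mu: \qquad & \prob{X \leq x} \leq e^{-\nu\,\kl(\mu,x)}, \qquad
  \nu\,\kl(\mu,x) \geq w\,h(\Delta/w), \qquad v \leq w + \Delta. \label{eqn:tail}
\end{align}
Here $\kl$ is the relative entropy between Bernoulli laws. We use two
standard facts about a real random variable $Y$ with a log-concave
density \cite{LV}: $\prob{Y > \E Y} \geq 1/e$, and each moment of $|Y|$
is bounded in terms of its order and $\E|Y|$ alone. They apply to $X$
because $a,b \geq 1$.

As $\bar{x} \geq \mu$ and $\bar{x}$ increases with $x$, it is enough to
check (\ref{eqn:below}) at $x = \mu$. The variance of $X$ is at most
$v/\nu^2$, so there $\bar{x} - \mu \leq \frac{e}{2}\E|X - \mu| \leq
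2\sqrt{v}/\nu$. This is at most $2\mu$, because $\sqrt{v} \leq \sqrt{a}
\leq a$. On $[\mu,1)$ we have $(\ln f)' \leq (\ln f)'(\mu) = \nu/b -
\nu/a \leq 1/(1-\mu)$. So, given $X > \mu$, the variable
$(1-X)/(1-\mu)$ dominates in likelihood ratio the law with density
proportional to $e^{-z}$ on $[0,1]$. That law has mean $(e-2)/(e-1) >
1/3$, which completes (\ref{eqn:below}). This argument applies to all
real $a,b \geq 1$.

For (\ref{eqn:above}), suppose first that $\nu(1-x) \geq 1$. Then
$\Beta(\nu x, \nu(1-x))$ has both parameters at least $1$, has mean
$x$, and dominates $X$ in likelihood ratio. Applying (\ref{eqn:below})
to this law gives $\bar{x} \leq x + 2\sqrt{w}/\nu$. If instead
$\nu(1-x) < 1$, then $x > 1/2$ and $\nu\delta \leq \nu(1-x) \leq
\sqrt{\nu(1-x)} \leq \sqrt{2w}$.

For (\ref{eqn:tail}), write $X = \Gamma_a/(\Gamma_a + \Gamma_b)$ with
independent Gamma variables of shapes $a$ and $b$. With $c =
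(\mu-x)/u$,
\[
  \prob{X \leq x} \leq \E\, e^{c(x\Gamma_b - (1-x)\Gamma_a)} =
  \Big(\frac{1-x}{1-\mu}\Big)^b\Big(\frac{x}{\mu}\Big)^a = e^{-\nu\,\kl(\mu,x)}.
\]
For $z \geq x$ we have $z(1-z) \leq u + z - x$. At $z = \mu$ this says
$v \leq w + \Delta$. It also gives $\partial_z^2\kl(z,x) \geq
1/(u+z-x)$, and integrating twice from $x$ to $\mu$ gives the remaining
inequality.

\step{Step 3: the potential.} Set
\[
  \lambda = \frac{\Lambda}{1-2\epsilon}, \qquad U = \frac{V}{m} + \alpha, \qquad
  \kappa = \frac{\epsilon}{4\sqrt{U}}, \qquad \tau(w) = w\,h^{-1}(\lambda/w).
\]
In view of (\ref{eqn:tail}), $\tau$ is a deviation that a posterior
sample exceeds with probability at most $e^{-\lambda}$. The function
$\tau$ increases continuously from $0$ to $\infty$, the ratio
$\tau(w)/w$ decreases, and the bounds on $h$ give
\begin{equation}\label{eqn:tau}
  \sqrt{2\lambda w} \leq \tau(w) \leq \sqrt{2\lambda w} + 2\lambda.
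\end{equation}
Define $w_0$ by $\tau(w_0) = \alpha/2$. Since $\alpha \leq \lambda$,
(\ref{eqn:tau}) gives $w_0 \leq \alpha/8$. Let
\[
  H(w) = (1+\epsilon)\big(\tau(w) + \kappa w\big) + 2\sqrt{w} + \frac{1}{\epsilon},
\]
and define $g$ by $g(0) = 0$, $g'(w) = (1+\epsilon)H(w)/w$ for $w \geq
w_0$, and $g'(w) = g'(w_0)$ for $w < w_0$. Then $g$ is increasing,
concave and Lipschitz. The potential is
\[
  \psi_\nu(x) = \min\big\{\nu,\ \nu x + g(\nu x(1-x))\big\}, \qquad
  \Psi_t = \E\sum_{i \in B_t}\psi_{\nu-1}(X_{t,i}) \quad (\nu = t-1+2\alpha).
\]
Each $\psi_\nu$ is concave and attains its maximum at $x = 1$, so it is
nondecreasing.

Write $\eta = g'(w)$. Call $x$ \emph{flat} if $\psi_\nu(x) = \nu$. At
flat points $\psi_\nu - \psi_{\nu-1} \geq 1$, and $\psi_\nu' = 0$ at
all but at most one of them. At the other points,
\[
  \psi_\nu - \psi_{\nu-1} \geq x + \eta u, \qquad
  \psi_\nu' = \nu\big(1 + \eta(1-2x)\big), \qquad \eta x < 1.
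\]
The first inequality is concavity of $g$, and the last holds because
$\eta w \leq g(w) < \nu(1-x)$. Now replace $\psi_{\nu-1}$ by $\psi_\nu$
in $\Psi_t$, and then apply (\ref{eqn:update}) to $\psi_\nu$. This
gives
\begin{equation}\label{eqn:increment}
  \E\sum_{i \in B_t}\ell_{t,i} \leq \Psi_{t+1} - \Psi_t + \E\sum_{i \in B_t} Z_{t,i},
\end{equation}
where $Z = 0$ at flat points, and elsewhere
\begin{align}
  Z &= \ell - x - \eta u - u\big(1 + \eta(1-2x)\big)
  \left(\frac{\ell}{\bar{x}} - \frac{1-\ell}{1-\bar{x}}\right) \nonumber\\
  &= \begin{cases}
    \dfrac{1-x}{\bar{x}}\,\big(\delta - \eta u - \eta x\delta\big) & \text{if } \ell = 1,\\[2ex]
    \dfrac{x}{1-\bar{x}}\,\big(\delta - \eta u + \eta(1-x)\delta\big) & \text{if } \ell = 0.
  \end{cases} \label{eqn:Z}
\end{align}
Call a point that is not flat \emph{regular} if $(1+\epsilon)\delta
\leq \eta u$, and \emph{irregular} otherwise. We bound the two
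contributions to (\ref{eqn:increment}) separately.

\step{Step 4: regular samples.} If $\ell = 1$, then $Z \leq 0$. Let
$\ell = 0$. Since $\eta x < 1$, we have $\delta \leq
(1-x)/(1+\epsilon)$, and so $1 - \bar{x} \geq \epsilon(1-x)/2$. Using
also $\delta \leq \eta x$,
\[
  Z \leq \frac{x\delta}{1-\bar{x}}\big(\eta(1-x) - \epsilon\big) \leq
  \frac{2}{\epsilon}(\eta x)^2.
\]
Suppose $Z > 0$, so that $\eta(1-x) > \epsilon$. Then $1 - x >
\epsilon/\eta > \epsilon x$, which gives $1 - x \geq \epsilon/2$. Also
$g'(w) > \epsilon$. The term in $\kappa$ contributes
$(1+\epsilon)^2\kappa \leq \epsilon/2$ to $g'$, so (\ref{eqn:tau})
forces $w \leq C\lambda$. It follows that $\eta w \leq
(1+\epsilon)H(\max\{w,w_0\}) \leq C\lambda$, and hence $\eta x = \eta
w/(\nu(1-x)) \leq C\lambda/\nu$.

Thus $Z \leq C\min\{1, \lambda^2/\nu^2\}$ at every regular point. A
basis has $m$ elements, so regular samples contribute at most
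$Cm\lambda$ over all rounds.

\step{Step 5: irregular samples.} We first show that an irregular point
satisfies
\begin{equation}\label{eqn:irregular}
  x < \mu \qquad \text{and} \qquad \Delta > \tau(w) + \kappa w.
\end{equation}
If $w \geq w_0$, irregularity means $\nu\delta > H(w)$. This excludes
$x \geq \mu$, by (\ref{eqn:above}). Then (\ref{eqn:below}) and
(\ref{eqn:tail}) give
\[
  H(w) < \nu\delta \leq \Delta + 2\sqrt{w + \Delta} \leq
  (1+\epsilon)\Delta + 2\sqrt{w} + 1/\epsilon,
\]
which is (\ref{eqn:irregular}). Now let $w < w_0 \leq \alpha/8$, so
that $\eta \geq \tau(w_0)/w_0 \geq 4$. If $x \geq \mu$, then $\nu x
\geq \alpha$ and $1 - x < 1/8$, contradicting $\eta x < 1$. So $x <
\mu$. Then $\nu(1-x) > \alpha$, which gives $x < 1/8$ and $\nu x <
\alpha/7$. Hence $\Delta > 6\alpha/7 > \tau(w) + \kappa w$.

Next we bound the probability of an irregular sample. By
(\ref{eqn:irregular}), $w\,h(\Delta/w) \geq \lambda$, and also
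\[
  w\,h(\Delta/w) \geq \frac{w+\Delta}{2}\Big(\frac{\Delta}{w+\Delta}\Big)^2
  \geq \frac{\kappa^2 v}{8}.
\]
As $\kl(\mu,x)$ decreases in $x$ on $(0,\mu]$, (\ref{eqn:tail}) implies
\begin{equation}\label{eqn:rare}
  \prob{X \text{ is irregular}} \leq \exp\big(-\max\{\lambda,\ \kappa^2 v/8\}\big).
\end{equation}

Finally we bound the size of $Z$. Let $\xi = \Delta/\sqrt{v}$. At an
irregular point (\ref{eqn:below}) gives $\delta \leq
(\xi+2)\sqrt{v}/\nu$, and $\sqrt{v} \leq b$ gives $1 - x \leq
(\xi+1)(1-\mu)$. Moreover $\eta u \leq 2\delta$. So (\ref{eqn:Z}) and
(\ref{eqn:below}) yield
\begin{align*}
  \ell = 1: \qquad & Z \leq \frac{(1-x)\delta}{\bar{x}} \leq
  (\xi+2)^2\,\frac{(1-\mu)^2}{\sqrt{v}},\\
  \ell = 0: \qquad & Z \leq \frac{\delta(x + \eta u)}{1-\bar{x}} \leq
  \frac{2\delta\bar{x}}{1-\bar{x}} \leq 18(\xi+2)\,\frac{\mu^2}{\sqrt{v}}.
\end{align*}
Let $v_t$ be the value of $v$ for this coordinate in round $t$. From $v
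= ab/\nu$ we get $v_{t+1} - v_t = \frac{\nu}{\nu+1}(\ell - \mu)^2$. In
both cases, therefore, $Z \leq 14(\xi+2)^2(v_{t+1} - v_t)/\sqrt{v_t}$.

At $x = X$, the variable $\xi$ is centered and log-concave with
variance at most $1$, so $\E(|\xi|+2)^{2/\epsilon} \leq C$. Apply
H\"older's inequality with exponents $1/\epsilon$ and
$1/(1-\epsilon)$. By (\ref{eqn:rare}) and $(1-2\epsilon)\lambda =
\Lambda$,
\[
  \E\big[\max\{Z,0\};\ X \text{ is irregular}\big] \leq C e^{-\Lambda}\,
  e^{-\epsilon\kappa^2 v_t/8}\;\frac{v_{t+1} - v_t}{\sqrt{v_t}}.
\]
We have $v_t \geq 1/2$ and $0 \leq v_{t+1} - v_t \leq 1$. The sum over
$t$ is therefore at most
\[
  Ce^{-\Lambda}\int_0^\infty z^{-1/2}e^{-\epsilon\kappa^2 z/8}\,dz \leq
  Ce^{-\Lambda}/\kappa.
\]
Now sum over all $n$ coordinates, whether or not they are played. Since
$ne^{-\Lambda} \leq m$, irregular samples contribute at most $Cm/\kappa
\leq Cm\sqrt{U}$.

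\step{Step 6: summing up.} Clearly $\Psi_1 \geq 0$. A least-weight
basis remains one when a nondecreasing function is applied to the
weights, so $\Psi_{T+1}$ can only grow if $B_{T+1}$ is replaced by the
support of $d^*$. For each $i$,
\[
  (T+2\alpha)\,\E X_{T+1,i} = \alpha + T - S_{T,i}, \qquad
  (T+2\alpha)\,\E\big[X_{T+1,i}(1 - X_{T+1,i})\big] \leq \alpha +
  S_{T,i}\Big(1 - \frac{S_{T,i}}{T}\Big).
\]
Jensen's inequality gives $\Psi_{T+1} \leq L + m\alpha +
m\,g(U)$. Summing (\ref{eqn:increment}) over $t$ and using Steps 4 and
5,
\begin{equation}\label{eqn:almost}
  \E[R(T)] \leq m\,g(U) + Cm\big(\lambda + \sqrt{U}\big).
\end{equation}

To evaluate $g(U)$, write $\tau(w) = \lambda\beta(w/\lambda)$, where
$\beta(z) = z\,h^{-1}(1/z)$ is a fixed continuous function. It
satisfies $\beta(z) \sim 1/\ln(1/z)$ as $z \to 0$ and $\beta(z) \sim
\sqrt{2z}$ as $z \to \infty$. The equation $w_0\,h(\alpha/(2w_0)) =
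\lambda$ and the bound $h(y) \geq y(\ln y - 1)$ give
\[
  \ln\frac{\lambda}{w_0} \leq \frac{2\lambda}{\alpha} + 1 +
  \ln\frac{2\lambda}{\alpha} \leq \frac{4\lambda}{\alpha}.
\]
Splitting the next integral at a small and a large constant, both
depending only on $\epsilon$, we obtain
\[
  \int_{w_0}^U \frac{\tau(w)}{w}\,dw = \lambda\int_{w_0/\lambda}^{U/\lambda}
  \frac{\beta(z)}{z}\,dz \leq (1+\epsilon)\left(\lambda\ln\frac{4\lambda}{\alpha}
    + 2\sqrt{2\lambda U}\right) + C\lambda.
\]
The rest of $g(U)$ is at most $C\big(H(w_0) + \kappa U + \sqrt{U} +
\ln(U/w_0)\big) \leq C(\lambda + \sqrt{U})$. Hence
\[
  g(U) \leq (1+\epsilon)^3\left(2\sqrt{2\lambda U} +
    \lambda\ln\frac{\lambda}{\alpha}\right) + C\big(\lambda + \sqrt{U}\big).
\]
Insert this in (\ref{eqn:almost}), and use $\sqrt{U} \leq \sqrt{V/m} +
\sqrt{\Lambda}$ and $\lambda \leq 2\Lambda$. The result is the claimed
bound with $(1+\epsilon)^3/(1-2\epsilon)$ in place of $1+\epsilon$.
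Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

For Thompson's prior, neither leading term of Theorem \ref{thm:upper}
can be reduced. Consider TSB(1) with $n$ experts. Let
$R_n^{\mathrm{loss}}(L)$ be the supremum of its expected regret over
sequences of any length whose best expert has loss at most $L$. Let
$R_n^{\mathrm{time}}(T)$ be the supremum over sequences of length $T$.

\begin{thm}\label{thm:exact}
  As $n \to \infty$, uniformly over integers $L \geq 0$,
  \begin{equation}\label{eqn:exactL}
    R_n^{\mathrm{loss}}(L) = (1+o(1))\left(2\sqrt{2L\ln n} + \ln n\,\ln\ln n\right).
  \end{equation}
  Moreover,
  \begin{equation}\label{eqn:exactT}
    \lim_{n\to\infty}\liminf_{T\to\infty}\frac{R_n^{\mathrm{time}}(T)}{\sqrt{T\ln n}}
    = \lim_{n\to\infty}\limsup_{T\to\infty}\frac{R_n^{\mathrm{time}}(T)}{\sqrt{T\ln n}}
    = \sqrt{2}.
  \end{equation}
\end{thm}

{\bf Note:} In the limit of (\ref{eqn:exactT}), the minimax regret with
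a known horizon is $\sqrt{(T/2)\ln n}$ \cite{CFHHSW}, so Thompson's
algorithm loses a factor of exactly $2$. Exponential weights tuned to a
known $L$ guarantees $\sqrt{2L\ln n} + \ln n$ \cite{FS}. By
(\ref{eqn:exactL}), Thompson's algorithm multiplies the first term by
$2$ and the second by $\ln\ln n$. Running $m$ copies of the experts
problem side by side gives a partition matroid, so for $\alpha = 1$
both constants in Theorem \ref{thm:upper} are sharp at every rank.

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}, because $V \leq
\min\{L, T/4\}$ when $m = 1$. For the lower bounds, fix $\epsilon \in
(0,1/2)$. The sequence used for (\ref{eqn:exactL}) cycles through the
experts, like the worst case for dropout in \cite{EKW}. The sequence
used for (\ref{eqn:exactT}) alternates and then ends with a run, like
the worst case for one bit in \cite{LKM}.

\step{The lower bound in (\ref{eqn:exactL}).} Let $N = n-1$. Begin with
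$t_0$ rounds in which no expert loses, followed by $L$ rounds in which
only expert $n$ loses. Then play $K \geq L$ cycles of $N$ rounds each,
where only expert $j$ loses in the $j$-th round of a cycle. Expert $n$
is best, with loss $L$.

Let $t_0 \to \infty$ with $K$ fixed. In each round of the cycles, the
variables $t_0X_{t,i}$ converge in law to independent Gamma variables,
each with shape one more than the past loss of its expert. The
selection probabilities converge as well. Let $P_k(z)$ be the
probability that a Poisson variable of mean $z$ is at most $k$. Then
$\prob{\Gamma_{k+1} > z} = P_k(z)$, and $\Gamma_k$ has density
$\frac{k}{z}(P_k - P_{k-1})$. The learner's expected loss in cycle $k$
thus tends to
\[
  \sum_{j=1}^N \int_0^\infty \frac{k}{z}(P_k - P_{k-1})\,P_k^{\,j-1}P_{k-1}^{\,N-j}P_L\,dz
  = \int_0^\infty \frac{k}{z}\big(P_k^N - P_{k-1}^N\big)P_L\,dz.
\]
Now $P_k^N - P_{k-1}^N$ is the probability that the largest of $N$
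independent Poisson variables of mean $z$ equals $k$. Let $M(z) \geq z$
be the expectation of this maximum. Sum over $k$, let $K \to \infty$,
and use $\int_0^\infty P_L\,dz = L+1$. This gives
\begin{equation}\label{eqn:poisson}
  R_n^{\mathrm{loss}}(L) \geq \int_0^\infty \frac{M(z) - z}{z}\,P_L(z)\,dz.
\end{equation}
The integrand is nonnegative, and we estimate it on two disjoint
ranges. The error terms below do not depend on $z$ or $L$.

First let $1/N \leq z \leq 1/\ln N$, and put $k = \lfloor(1-\epsilon)\ln
N/\ln(z^{-1}\ln N)\rfloor \leq \ln N$. A Poisson variable of mean $z$
equals $k$ with probability at least $e^{-1}(z/\ln N)^k \geq
e^{-1}N^{\epsilon-1}$. So $M(z) \geq (1-o(1))k$. Also $P_L(z) \geq
e^{-z} = 1 - o(1)$. This range contributes at least
\[
  (1-\epsilon-o(1))\ln N\int_{1/N}^{1/\ln N}\frac{dz}{z\ln(z^{-1}\ln N)} - 2\ln N
  = (1-\epsilon-o(1))\ln N\,\ln\ln N.
\]

Next let $z \geq \ln N$, and put $y = (1-\epsilon)\sqrt{2z\ln N}$. By
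Stirling's formula and $h(p) \leq p^2/2$, the Poisson probability of an
integer $k \geq z$ is at least $e^{-(k-z)^2/(2z)}/(e\sqrt{k})$. The
interval $[z+y,\ z+y+2\sqrt{z}]$ contains at least $\sqrt{z}$ integers,
all at most $5z$. For large $N$, its probability is therefore at least
\[
  \frac{1}{e\sqrt{5}}\exp\left(-\frac12\Big((1-\epsilon)\sqrt{2\ln N} + 2\Big)^2\right)
  \geq N^{\epsilon-1}.
\]
So the maximum reaches $z + y$ with probability $1 - o(1)$. Its
expected shortfall below $z$ is at most that of a single Poisson
variable, which is at most $\sqrt{z}$. Hence $M(z) - z \geq
(1-2\epsilon)\sqrt{2z\ln N}$ for large $N$. Since
\[
  \int_0^\infty z^{-1/2}P_L(z)\,dz = 2\,\E\sqrt{\Gamma_{L+1}} =
  \frac{2\,\Gamma(L+3/2)}{\Gamma(L+1)} \geq 2\sqrt{L},
\]
this range contributes at least $(1-2\epsilon)\,2\sqrt{2L\ln N} - 3\ln
N$. Adding the two ranges in (\ref{eqn:poisson}) and letting $\epsilon
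\to 0$ proves (\ref{eqn:exactL}).

\step{The lower bound in (\ref{eqn:exactT}).} Adding an expert who
always loses cannot reduce the regret, so assume $n = 2N$. Let $J$ be
an integer within $1$ of $(1-\epsilon)\sqrt{(T/2)\ln n}$ such that $T -
J$ is even. During the first $T - J$ rounds, the first $N$ experts lose
in odd rounds and the other $N$ lose in even rounds. During the last
$J$ rounds, every expert except the first loses. Expert 1 is best, with
loss $(T-J)/2$.

In an odd round of the first phase all posteriors agree, and the
learner's expected loss is $1/2$. In an even round $t$, the losing
experts have $X \sim \Beta(t/2, t/2+1)$, with density $f$ and survival
function $G$. The other experts have $X \sim \Beta(t/2+1, t/2)$, with
survival function $G + q$, where $q(x) =
\binom{t}{t/2}(x(1-x))^{t/2}$. The learner's expected loss exceeds
$1/2$ by
\[
  \int_0^1\big((G+q)^N - G^N\big)NG^{N-1}f\,dx \geq
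  \int_0^1\big(NG^{N-1}\big)^2 q f\,dx.
\]
Let $\varphi$ and $\Phi$ be the standard normal density and
distribution function, and substitute $x = \frac12 +
\frac{y}{2\sqrt{t}}$. As $t \to \infty$, Stirling's formula gives
$\sqrt{t}\,q \to 2\varphi(y)$ and $f/(2\sqrt{t}) \to \varphi(y)$, and
hence $G \to 1 - \Phi(y)$. By Fatou's lemma the excess is at least
$(2I_N - o(1))/\sqrt{t}$, where $I_N = \int p_N^2$ and $p_N =
N(1-\Phi)^{N-1}\varphi$. Summing over even $t$, the first phase yields
regret at least $(2I_N - o(1))\sqrt{T}$.

To estimate $I_N$, substitute $z = (1-\Phi(y))^N$, so that $I_N =
\int_0^1 p_N(y(z))\,dz$. For fixed $z$ and $N \to \infty$, we have
$\Phi(y) \sim \ln(1/z)/N$ and $\varphi(y) \sim \sqrt{2\ln
  N}\,\Phi(y)$. Thus $p_N(y(z))/\sqrt{2\ln N} \to z\ln(1/z)$, a
function with integral $1/4$. Fatou's lemma now gives $2I_N \geq
(1-o(1))\sqrt{(\ln n)/2}$.

In the second phase, all posterior parameters are $T/2 + O(\sqrt{T})$
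for fixed $n$. So the variables $2\sqrt{T}(X_{t,i} - \E X_{t,i})$ tend
to independent standard normals $Y_i$, uniformly over these rounds. On
this scale expert 1 leads by at most $(1-\epsilon)\sqrt{2\ln n} +
o(1)$. As $T \to \infty$, it is therefore chosen with probability at
most
\[
  \prob{Y_1 - (1-\epsilon)\sqrt{2\ln n} \leq \min_{i \geq 2}Y_i} + o(1).
\]
The displayed probability tends to $0$ as $n \to \infty$, so this phase
yields regret $(1-o(1))J$. The two phases together give $(2 - \epsilon
- o(1))\sqrt{(T/2)\ln n}$, and (\ref{eqn:exactT}) follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KV} A.~Kalai and S.~Vempala, ``Efficient algorithms for online
  decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, no.~3,
  pp.~291--307, 2005.

\bibitem{Thompson} W.~R. Thompson, ``On the likelihood that one unknown
  probability exceeds another in view of the evidence of two samples,''
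  \emph{Biometrika}, vol.~25, pp.~285--294, 1933.

\bibitem{AG} S.~Agrawal and N.~Goyal, ``Analysis of Thompson sampling
  for the multi-armed bandit problem,'' in \emph{COLT}, 2012.

\bibitem{Gopalan} A.~Gopalan, ``Thompson sampling for online learning
  with linear experts,'' arXiv:1311.0468, 2013.

\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari, ``Online
  linear optimization via smoothing,'' in \emph{COLT}, 2014.

\bibitem{CH} A.~Cohen and T.~Hazan, ``Following the perturbed leader
  for online structured learning,'' in \emph{ICML}, 2015.

\bibitem{NTF} J.~Negrea, A.~Terenin, and G.~Farina, ``Anisotropic
  Gaussian follow-the-perturbed-leader for structured online
  learning,'' arXiv:2612.49037.

\bibitem{GPS} N.~Gravin, Y.~Peres, and B.~Sivan, ``Towards optimal
  algorithms for prediction with expert advice,'' in \emph{SODA}, 2016.

\bibitem{TN} A.~Terenin and J.~Negrea, ``Bayesian algorithms for
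  adversarial online learning: from finite to infinite action spaces,''
  arXiv:2502.14790, 2025.

\bibitem{LKM} Y.~Lewi, H.~Kaplan, and Y.~Mansour, ``Thompson sampling
  for adversarial bit prediction,'' in \emph{ALT}, 2020.

\bibitem{BS} S.~Bubeck and M.~Sellke, ``First-order Bayesian regret
  analysis of Thompson sampling,'' in \emph{ALT}, 2020.

\bibitem{Dew} P.~Dewasurendra, ``Dirichlet follow-the-leader closes the
  gap in simultaneous multiclass U-calibration,'' arXiv:2608.06656,
  2026.

\bibitem{EKW} T.~van Erven, W.~Kot{\l}owski, and M.~K. Warmuth,
  ``Follow the leader with dropout perturbations,'' in \emph{COLT},
  2014.

\bibitem{DRY} S.~Dughmi, T.~Roughgarden, and Q.~Yan, ``From convex
  optimization to randomized mechanisms: toward optimal combinatorial
  auctions,'' in \emph{STOC}, 2011.

\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz, ``Improved
  second-order bounds for prediction with expert advice,''
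  \emph{Machine Learning}, vol.~66, pp.~321--352, 2007.

\bibitem{KWK} W.~M. Koolen, M.~K. Warmuth, and J.~Kivinen, ``Hedging
  structured concepts,'' in \emph{COLT}, 2010.

\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave
  functions and sampling algorithms,'' \emph{Random Structures \&
    Algorithms}, vol.~30, no.~3, pp.~307--358, 2007.

\bibitem{CFHHSW} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler,
  D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth, ``How to use
  expert advice,'' \emph{J. ACM}, vol.~44, no.~3, pp.~427--485, 1997.

\bibitem{FS} Y.~Freund and R.~E. Schapire, ``A decision-theoretic
  generalization of on-line learning and an application to boosting,''
  \emph{J. Comput. Syst. Sci.}, vol.~55, no.~1, pp.~119--139, 1997.

\end{thebibliography}

\end{document}
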